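# How Much Punishment Does Precommitment Need? An Entropy Frontier for Mean-Variance Selection in Continuous Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-coordination schemes use punishments to trade global optimality against the interests of later selves. This paper studies the best possible trade-off for continuous-time mean-variance selection. The market may be incomplete; it has a continuous filtration and a square-integrable martingale density. Every later self may close the account by paying $K^2$, and $V(K)$ is the best normalized initial value of a plan that no self wants to close.

Let $D_K$ be $2K^2$ times the least relative entropy of $(1-1/K)P+Q/K$, over martingale measures $Q$ with square-integrable density. If some martingale density satisfies a reverse Hölder inequality with constant $e^h$, then $D_K/2\le V(K)\le 3D_K$ for all $K\ge4h+2$.

A second pair of bounds needs no such condition. It shows that $V(0)$ grows at most like the squared logarithm of the precommitted value. It also gives $V(K)\sim H^2+2KH$ when the minimal entropy $H$ tends to infinity, $\log(1+K)=o(H)$, and the minimal entropy density is square integrable with a concentrated logarithm.

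For complete markets with deterministic coefficients and large total squared Sharpe ratio, a cube law follows. On the logarithmic scale, the punishment needed to keep a fixed fraction of the precommitted value is the cube of that value.

## 1 Introduction

Dynamic programming works because the tail of an optimal plan is again optimal. The mean-variance criterion lacks this property, since conditional variances do not obey a tower rule. An investor who optimizes at time zero therefore hands her later selves a plan that they would not choose. She must either give up part of her value or force them to comply.

The stakes are high. Suppose the coefficients are deterministic and the total squared Sharpe ratio is $h$. In the units used below, the optimal plan is worth $e^h-1$, whereas the time-consistent plan is worth $h$. This paper asks how much of the difference can be recovered with a given amount of punishment.

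### 1.1 Existing approaches to the time inconsistency

#### 1.1.1 Precommitment and consistent planning

The precommitted problem is solved in [16, 24]. In general markets its value is the least variance of a martingale density [8, 13]. This solution serves the initial self alone.

Strotz [22] instead lets each self control one instant and looks for an equilibrium. For mean-variance selection this is carried out in [2, 14], and for semimartingale markets in [6]. The two solutions are compared in [23], and the behavior of the precommitted plan at later dates is examined in [5].

#### 1.1.2 Self-coordination by punishment

Cui, Li and Shi [4] let a planner punish the later selves for departing from a plan. A continuous-time version is given in [20]. Ni, Si and Zhang [18] replace this hierarchy by a Nash game, in which a time-consistent real player and a precommitted fictitious player are tied together by a quadratic penalty. They then compare the resulting policies numerically, at each date at which the decision might be reconsidered.

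Each of these works fixes a mechanism and computes its outcome. Three questions remain.

i) Over all plans, what is the best initial value compatible with a given loss for the later selves?

ii) Which feature of the market determines this frontier?

iii) How large must the punishment be to recover a fixed share of the precommitted value?

### 1.2 Capped-punishment framework

#### 1.2.1 The framework

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. The interest rate is deterministic. Prices, in units of the bond maturing at $T$, form a continuous $\mathbb R^d$-valued semimartingale $S$.

Let $\mathcal M$ be the set of measures $Q\sim P$ under which $S$ is a local martingale and for which $dQ/dP\in L^2(P)$. We assume throughout:

**(A)** All local martingales of the filtration are continuous, and $\mathcal M\ne\emptyset$.

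Brownian filtrations have the first property. Neither completeness nor a Markov structure is required.

A *plan* is a predictable $S$-integrable process $\pi$ whose gain $G(\pi)=\int\pi\,dS$ is a martingale under every $Q\in\mathcal M$ and satisfies $G_T(\pi)\in L^2(P)$. This is the usual class in quadratic hedging [12]. Terminal wealth $X_T$ is a constant plus $G_T$.

The self at time $t$ has cost $\operatorname{Var}_tX_T-\lambda E_tX_T$, with $\lambda>0$. Compared with closing the account, continuing the plan is worth $\lambda(E_tG_T-G_t)-\operatorname{Var}_tG_T$ to her. We measure positions in units of $\lambda/2$, and values and punishments in units of $\lambda^2/4$. This quantity then becomes
$$U_t(\pi)=2(E_tG_T-G_t)-\operatorname{Var}_tG_T .$$
By (A), the process $U$ is continuous. The precommitted value is $V^{pr}=\sup_\pi U_0(\pi)$.

**Problem (CP).** *For $K\ge0$, find*
$$V(K)=\sup\{U_0(\pi):\ U_t(\pi)\ge-K^2\text{ a.s. for all }t\}.$$

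The zero plan shows that $V(K)\ge0$.

#### 1.2.2 Motivation

The function $V$ is the frontier between the global value $U_0$ and the worst local loss. Every plan lies on or below it, whichever mechanism produced the plan.

It also measures the power of punishment. Suppose that each self may close the account for good, and that punishments lie in $[0,K^2]$. A plan can then be carried out only if $U_t\ge-K^2$. Conversely, a flat exit fee $K^2$ protects every such plan against closure.

The right to close the account is essential to this interpretation. It is absent from Strotz's model, where a self controls only the current instant.

#### 1.2.3 An auxiliary problem

We first treat the problem in which every self imposes the same limit on risk.

**Problem (VC).** *For $K\ge0$, find*
$$\widehat V(K)=\sup\{U_0(\pi):\ \operatorname{Var}_tG_T(\pi)\le K^2\text{ a.s. for all }t\}.$$

### 1.3 Contents and findings

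For $K\ge2$, Theorem 2.1 determines $\widehat V(K)$ up to universal constants in every market satisfying (A). Theorem 2.2 does the same for $V(K)$, under a reverse Hölder condition and for $K$ not too small. Theorem 2.3 bounds $V(K)$ for all $K\ge0$, and is asymptotically sharp under the hypotheses of Corollary 2.4 ii).

Section 3 derives the cube law for deterministic coefficients. Section 4 treats an incomplete market and the continuous-time counterpart of the game in [18]. The theorems are proved in Section 5.

Several tools are borrowed.

- The martingale in Lemma 5.1 is of Azéma–Yor type [1, 3].
- Lemma 5.2 uses the Bellman function of Slavin and Vasyunin [21].
- Stopping a signed density at zero comes from [8].
- Accumulating the multipliers of participation constraints is familiar from recursive contracts [17].
- Entropies of mixtures are known to link relative entropy with the $\chi^2$-divergence [19].

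The classical relations among $BMO$, $H^1$ and $L\log L$ also suggest that entropy should be dual to a bound on conditional variances. To our knowledge, the frontier results below are new.

**Notation.** $E_t$ and $\operatorname{Var}_t$ are conditional on $\mathcal F_t$ under $P$. The density process of a measure $Q$ is written $Z$, and $\operatorname{Ent}(Q)=E[Z_T\log Z_T]$. The standard normal distribution function is $\Phi$.

## 2 Main results

We use three known facts, valid under (A).

**(F1)** The space $\mathcal G$ of terminal gains of plans is closed in $L^2(P)$ [7, 12].

**(F2)** $V^{pr}=\inf_{Q\in\mathcal M}E Z_T^2-1$ [8].

**(F3)** Among the equivalent local martingale measures there is one, $Q^E$, of least entropy $H$. Its density satisfies
$$\log Z^E_T=H-G_T^E,\qquad G^E=\int\pi^E\,dS,$$
where $G^E$ is a martingale under every local martingale measure of finite entropy [11, 15].

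For $k\ge1$, put
$$Q_k=\Big(1-\frac1k\Big)P+\frac1kQ,\qquad D_k=2k^2\inf_{Q\in\mathcal M}\operatorname{Ent}(Q_k).$$
For fixed $Q$, the quantity $2k^2\operatorname{Ent}(Q_k)$ equals $2\operatorname{Ent}(Q)$ at $k=1$ and tends to $\operatorname{Var}Z_T$ as $k\to\infty$.

**Theorem 2.1.** *For all $K>1$ and $k\ge1$,*
$$\Big(1-\frac1K\Big)D_K\le\widehat V(K)\le\Big(1+\frac Kk\Big)D_k .$$
*In particular, $D_K/2\le\widehat V(K)\le2D_K$ for $K\ge2$.*

The next result uses the reverse Hölder condition that is customary in quadratic hedging [9].

**(R$_h$)** Some $Q\in\mathcal M$ satisfies $E_t(Z_T/Z_t)^2\le e^h$ for all $t$.

In an Itô market this holds whenever the market price of risk $\theta$ satisfies $\int_0^T|\theta_t|^2dt\le h$ a.s.

**Theorem 2.2.** *For all $K\ge0$, $\widehat V(K)\le V(K)$. Under (R$_h$), also $V(K)\le\widehat V(K+4h+1)$. Hence, under (R$_h$), for $K>1$ and $k\ge1$,*
$$\Big(1-\frac1K\Big)D_K\le V(K)\le\Big(1+\frac{K+4h+1}{k}\Big)D_k. \tag{2.1}$$
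*In particular,*
$$\tfrac12D_K\le V(K)\le3D_K\qquad\text{for }K\ge4h+2. \tag{2.2}$$

When $K$ is small, a later self tolerates risk mainly because she expects further gains. To treat this range, define for $Q\in\mathcal M$
$$\Gamma(Q)=\int_0^\infty Q\Big(\max_{t\le T}\log Z_t\ge a\Big)^{1/2}da .$$

**Theorem 2.3.** *For all $K\ge0$ and $Q\in\mathcal M$,*
$$K+H-\log(1+K+H)\le\sqrt{V(K)+K^2}\le K+\Gamma(Q)+\log(1+\Gamma(Q))+3 .$$

The lower bound comes from the explicit plan (5.3). In it, the real investor holds a nonincreasing multiple of $\pi^E$, the portfolio of a fictitious investor with exponential utility.

**Corollary 2.4.**

i) *Let $b=\log(1+V^{pr})$ and $\beta=b+\log(3+b)+5$. Then $V(K)\le\beta^2+2K\beta$ for all $K\ge0$.*

ii) *Consider a sequence of markets and numbers $K$ such that $Q^E\in\mathcal M$ and*
$$H\to\infty,\qquad\|\log Z_T^E-H\|_{L^3(Q^E)}=o(H),\qquad\log(1+K)=o(H).$$
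*Then $V(K)\sim H^2+2KH$.*

**Remark 2.5.** Part i) holds in every market satisfying (A). When $V^{pr}$ is large, at most about $\log^2V^{pr}$ survives without punishment. Keeping a fixed fraction of $V^{pr}$ requires a punishment of order at least $(V^{pr}/\log V^{pr})^2$.

## 3 Markets with deterministic coefficients

Let the filtration be generated by a $d$-dimensional Brownian motion $B$, and let
$$dS_t=\operatorname{diag}(S_t)\sigma_t(\theta_tdt+dB_t).$$
Here $\sigma$ and $\theta$ are bounded and deterministic, and $\sigma_t$ is invertible. Put $h=\int_0^T|\theta_t|^2dt$.

The set $\mathcal M$ has a single element, under which $\log Z_T$ is normal with mean $h/2$ and variance $h$. Thus (R$_h$) holds, $H=h/2$ and $V^{pr}=e^h-1$.

**Theorem 3.1.** *Let $h\to\infty$, and let $K=K(h)$ satisfy $h^{-1}\log(1+K)\to\gamma$.*

i) *If $\gamma=0$, then $V(K)\sim h^2/4+Kh$.*

ii) *If $0<\gamma<1/2$, then $V(K)\sim(1-2\gamma)Kh$.*

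iii) *If $1/2\le\gamma\le3/2$, then $h^{-1}\log V(K)\to1-\frac12(\frac32-\gamma)^2$.*

iv) *If $\log K=\frac32h+(c+o(1))\sqrt h$ with $c\in\mathbb R$, then $V(K)/V^{pr}\to\Phi(c)$.*

Since $V$ is nondecreasing, iv) answers the third question of the introduction. For each fixed fraction in $(0,1)$, the punishment needed to keep that fraction of $V^{pr}$ is
$$K^2=e^{3h+O(\sqrt h)}=(V^{pr})^{3+o(1)}.$$

**Remark 3.2.** The cube law persists if a self who pays $K^2$ may switch to any plan and commit to it. Indeed, every plan satisfies
$$U_t=2E_t\Big[\Big(1-\frac{Z_T}{Z_t}\Big)(G_T-E_tG_T)\Big]-\operatorname{Var}_tG_T\le\operatorname{Var}_t\frac{Z_T}{Z_t}\le e^h .$$
For $K^2\ge e^h$, the value under this stronger requirement therefore lies between $V(\sqrt{K^2-e^h})$ and $V(K)$. So iv) holds for it as well.

## 4 Examples

### 4.1 Two examples

**Example 4.1 (an unhedgeable opportunity set).** Let independent Brownian motions $B,B'$ generate the filtration. Let $dS=\theta\,dt+dB$, where $\theta$ is bounded and predictable for the filtration of $B'$. Put $\Xi=\int_0^T\theta^2dt$. Then
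$$H=-\log Ee^{-\Xi/2},\qquad Z_T^E=\exp\Big(H-\int_0^T\theta\,dS\Big).$$

To see this, apply Girsanov's theorem conditionally on $B'$. It shows that the displayed density defines an element $Q^E$ of $\mathcal M$. Under any local martingale measure $Q$, the integral $\int\theta\,dS$ has bounded quadratic variation. Hence $E_Q\log Z_T^E=H$, which gives $\operatorname{Ent}(Q)\ge H=\operatorname{Ent}(Q^E)$.

On $\sigma(B')$ the measure $Q^E$ has density $e^{H-\Xi/2}$. Thus $Q^E(\Xi/2>H+u)\le e^{-u}$. The Burkholder–Davis–Gundy inequality now gives
$$\|\log Z^E_T-H\|_{L^3(Q^E)}=O(\sqrt{1+H}).$$
By Corollary 2.4 ii), whenever $H\to\infty$,
$$V(0)\sim\big(\log Ee^{-\Xi/2}\big)^2 .$$

**Example 4.2 (the Nash-type fictitious game).** Take $d=1$ and $\theta=1$ in Section 3, so that $h=T$. Describe a plan by its exposure, $dG=\pi(dt+dB)$. A plan $\pi$ determines, and is determined by, the integrand $z^\pi$ in $G_T=EG_T+\int_0^T z^\pi dB$. In these terms,
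$$U_t(\pi)=2E^Q_t\int_t^Tz^\pi_r\,dr-E_t\int_t^T(z^\pi_r)^2dr. \tag{4.1}$$

Let $u$ be the precommitted fictitious player and $v$ the time-consistent real player. Both pay $\mu(u_t-v_t)^2dt$, with $\mu>0$ fixed. The continuous-time counterparts of the stationarity conditions in [18] are
$$z^u_t+\int_0^tz^u\,dB=1-\mu(u_t-v_t),\qquad z^v_t=1+\mu(u_t-v_t). \tag{4.2}$$

To solve them, put $c=(1+2\mu)/(1+\mu)$ and define $s,\alpha,J$ by
$$s'=\alpha-1,\quad s_T=0,\qquad\alpha=\frac{1+\mu}{1+2\mu+s},\qquad dJ=-\alpha J\,dB,\quad J_0=c.$$
Take the plans $u,v$ with $z^u=\alpha J$ and $z^v=2-c+(1-\alpha)J$.

The plan $\delta=1-c+(1-\alpha)J$ has integrand $z^\delta=\delta-s\alpha J=\mu(z^u-z^v)$. Hence $\mu(u-v)=\delta$, and (4.2) holds.

As $T\to\infty$, we have $\alpha_t=O(1/(1+T-t))$. It follows that $s_0\sim T$ and that $EJ_t^2$ is bounded. Moreover,
$$E_QJ_t=c\exp\int_0^t\alpha_r\,dr=c\Big(\frac{\mu+s_0}{\mu+s_t}\Big)^{1+\mu}.$$
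Substitution in (4.1) gives
$$U_0(v)=2c\int_0^{s_0}\Big(\frac{\mu+s_0}{\mu+s}\Big)^{1+\mu}ds+O(T)\sim2c\,(T/\mu)^{1+\mu}.$$

### 4.2 Findings

1. Example 4.1 needs no ergodicity. It shows that the relevant quantity is the minimal entropy, which can be far smaller than $E\Xi/2$.

2. In Example 4.2, each unit of punishment intensity buys one more power of the horizon. For $0<t<T$, however, $U_t(v)$ is a strictly concave quadratic in the unbounded variable $J_t$. The worst local loss of $v$ is therefore infinite.

3. By Theorem 3.1 i), if $\mu<1$ and $T$ is large, $v$ is beaten at time zero by a plan that needs no exit fee. If $\mu>1$, its value is matched asymptotically with a fee of order $T^{2\mu}$.

## 5 Proofs

### 5.1 Two lemmas

**Lemma 5.1.** *Let $\zeta$ be a strictly positive martingale with $\zeta_0=1$, and let $0<\eta\le1$. Put*
$$\bar\zeta_t=\max\Big(\frac1\eta,\ \max_{r\le t}\zeta_r\Big),\qquad y=\zeta/\bar\zeta,\qquad A=\log\bar\zeta+y-1.$$
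*Then $A\ge\log\zeta$, $dA=d\zeta/\bar\zeta$, and $A$ is a square-integrable martingale. For every stopping time $\tau\le T$,*
$$\operatorname{Var}_tA_\tau\le1-(1-y_t)^2\le1.$$

*Proof.* The first claim is the inequality $y-1\ge\log y$. Since $\bar\zeta$ increases only when $y=1$, we have $dy=d\zeta/\bar\zeta-d\log\bar\zeta$. Therefore
$$dA=d\zeta/\bar\zeta,\qquad d(1-y)^2=-2(1-y)\,dA+d\langle A\rangle .$$
As $0<y\le1$, localization gives $E\langle A\rangle_T\le1$. The stochastic integral in the last display is then a martingale, so
$$\operatorname{Var}_tA_\tau\le E_t\big[\langle A\rangle_T-\langle A\rangle_t\big]=E_t(1-y_T)^2-(1-y_t)^2\le1-(1-y_t)^2.\qquad\square$$

**Lemma 5.2.** *Let $Y\in L^2$ satisfy $\operatorname{Var}_tY\le\sigma^2$ for all $t$. If $\vartheta>0$ and $\vartheta\sigma<1$, then*
$$\log E_t e^{\vartheta(Y-E_tY)}\le\frac{\vartheta^2\operatorname{Var}_tY}{2(1-\vartheta\sigma)} .$$

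*Proof.* Put $M_t=\vartheta E_tY$, $N_t=E_t\langle M\rangle_T$ and $s_t=N_t-\langle M\rangle_t=\vartheta^2\operatorname{Var}_tY$. Fix $\varepsilon\in(\vartheta\sigma,1)$. For $0\le s<\varepsilon^2$, define
$$r=\sqrt{\varepsilon^2-s},\qquad b(s)=\int_r^\varepsilon\frac{u}{1-u}\,du .$$
Then $b'=1/(2(1-r))$ and $b''=-1/(4r(1-r)^2)$. By Itô's formula, the finite-variation part of $e^{M+b(s)}$ has differential
$$-\frac{e^{M+b(s)}}{2(1-r)}\Big(r\,d\langle M\rangle-d\langle M,N\rangle+\frac{d\langle N\rangle}{4r}\Big)\le0 .$$
So $e^{M+b(s)}$ is a positive supermartingale. Since $s_T=0$,
$$\log E_te^{M_T-M_t}\le b(s_t)\le\frac{s_t}{2(1-\varepsilon)}.$$
Let $\varepsilon\downarrow\vartheta\sigma$. $\square$

We combine Lemma 5.2 with the entropy inequality. For $Q\sim P$ with $Z_T\in L^2$, and for $\xi\in L^2$, Jensen's inequality gives
$$E^Q_t\xi\le E_t^Q\log(Z_T/Z_t)+\log E_te^\xi. \tag{5.1}$$

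### 5.2 Proof of Theorem 2.1

*Upper bound.* Let $\pi$ be feasible for Problem (VC), and put $Y=EG_T-G_T$. For $Q\in\mathcal M$,
$$EG_T=E_QY=kE_{Q_k}Y.$$
Take $\vartheta=1/(k+K)$, so that $1-\vartheta K=k\vartheta$. Apply (5.1) to $Q_k$ and use Lemma 5.2:
$$\vartheta E_{Q_k}Y\le\operatorname{Ent}(Q_k)+\frac{\vartheta}{2k}EY^2 .$$
Multiplying by $2k/\vartheta$ gives $U_0(\pi)\le2k(k+K)\operatorname{Ent}(Q_k)$. Now take the infimum over $Q$.

*Lower bound.* Define
$$\mathcal C=\{Y\in L^2:EY=0,\ \operatorname{Var}_tY\le K^2\text{ for all }t\},\qquad\mathcal Z=\{Z\in\mathcal G^\perp:EZ=1\},$$
and let $F(Y,Z)=2E[ZY]-EY^2$. The affine space $\mathcal Z$ contains the densities of $\mathcal M$. It is therefore nonempty and spans $\mathcal G^\perp$.

*Step 1: reduction to a nonnegative density.* Fix $Z\in\mathcal Z$ and put $Z_t=E_tZ$. Let $\tau$ be the first zero of this process, or $T$ if there is none.

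The space $\mathcal G$ contains the elementary integrals of $S$ stopped while it is bounded. Hence $Z_tS_t$ is a local martingale, and so is
$$Z_{t\wedge\tau}S_t=Z_{t\wedge\tau}S_{t\wedge\tau}.$$
Also $Z_\tau\ge0$. Thus every proper convex combination of $Z_\tau$ with a density from $\mathcal M$ is again a density from $\mathcal M$.

Put $\zeta_t=1+(Z_{t\wedge\tau}-1)/K\ge1-1/K$. Passing to the limit in these combinations gives
$$D:=2K^2E[\zeta_T\log\zeta_T]\ge D_K .$$

*Step 2: a good response to $Z$.* Apply Lemma 5.1 to $\zeta$ with $\eta=1$, and set $Y=KA_T$. Then $Y\in\mathcal C$, and $Y$ is $\mathcal F_\tau$-measurable. Since $Z_\tau=K\zeta_T-(K-1)\ge0$ and $A_T\ge\log\zeta_T$,
$$2E[ZY]=2E[Z_\tau Y]\ge D+2K(K-1)E[-\log\zeta_T]. \tag{5.2}$$

The martingale $\zeta$ is square integrable and bounded away from zero. Itô's formula therefore gives
$$2E[\zeta_T\log\zeta_T]=E\int_0^T\frac{d\langle\zeta\rangle}{\zeta},\qquad2E[-\log\zeta_T]=E\int_0^T\frac{d\langle\zeta\rangle}{\zeta^2}.$$
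Now $EY^2=K^2E\int_0^T\bar\zeta^{-2}d\langle\zeta\rangle$ and $\bar\zeta^2\ge\max(\zeta,\zeta^2)$. Hence
$$EY^2\le D,\qquad EY^2\le2K^2E[-\log\zeta_T].$$
Together with (5.2), these imply
$$F(Y,Z)\ge D-\frac1KEY^2\ge\Big(1-\frac1K\Big)D_K .$$

*Step 3: minimax.* The set $\mathcal C$ is convex, closed and bounded in $L^2$, hence weakly compact. The function $F$ is concave and weakly upper semicontinuous in $Y$, and affine in $Z$. Under these conditions Fan's theorem [10] gives $\max_Y\inf_ZF=\inf_Z\max_YF$. So some $Y^*\in\mathcal C$ satisfies
$$F(Y^*,Z)\ge(1-1/K)D_K\qquad\text{for all }Z\in\mathcal Z.$$

An affine function bounded below on an affine space is constant. Thus $E[ZY^*]$ equals a constant $c$ on $\mathcal Z$. It follows that $c-Y^*$ is orthogonal to $\mathcal G^\perp$, and by (F1) it is the terminal gain of a plan.

This plan is feasible for Problem (VC). Its value is $2c-E(Y^*)^2\ge(1-1/K)D_K$. $\square$

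### 5.3 Proof of Theorem 2.2

For a given plan, write $M_t=E_tG_T$ and $m=M-G$. The process $m$ is continuous, and $m_T=0$.

Let $\pi$ be feasible for Problem (VC). We may assume $U_0(\pi)>0$, so that $m_0>0$. Stop trading at the first zero $\tau$ of $m$. The new terminal gain is $G_\tau=M_\tau$.

This leaves the initial mean unchanged and increases no conditional variance. The remaining expected gain becomes $m_{t\wedge\tau}\ge0$. The stopped plan thus satisfies $U_t\ge-K^2$, and its initial value is at least $U_0(\pi)$. This proves $\widehat V(K)\le V(K)$.

Now assume (R$_h$), and let $\pi$ be feasible for Problem (CP). Since $G_t=E_t^QG_T$, the Cauchy–Schwarz inequality gives $m_t\le e^{h/2}(\operatorname{Var}_tG_T)^{1/2}$. The constraint
$$\operatorname{Var}_tG_T\le K^2+2m_t$$
then shows that the conditional variances have a finite deterministic bound. Let $\sigma^2$ be the least such bound. We may assume $\sigma>0$.

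By Jensen's inequality, $E_t^Q\log(Z_T/Z_t)\le h$. Apply (5.1) and Lemma 5.2 with $\xi=\vartheta(M_t-G_T)$ and $\vartheta=1/(2\sigma)$. This gives
$$m_t\le2\sigma h+\sigma/2 .$$
Hence $\sigma^2\le K^2+(4h+1)\sigma$, and so $\sigma\le K+4h+1$. This proves $V(K)\le\widehat V(K+4h+1)$.

Theorem 2.1 now gives (2.1). Taking $k=K$ gives (2.2). $\square$

### 5.4 Proof of Theorem 2.3

*Lower bound.* Put $x=K+H$ and $\eta=1/(1+x)$. Apply Lemma 5.1 to $\zeta=Z^E$, and define
$$R_t=H-G_t^E-A_t,\qquad\rho_t=\min_{s\le t}R_s .$$
By (F3), $R_T=\log Z_T^E-A_T\le0$. Also
$$R_0=H-\log(1+x)+1-\eta\le H .$$
If $R_0\le0$, then $H\le\log(1+x)$ and the bound follows from $V(K)\ge0$. So assume $R_0>0$, and set
$$\pi_t=(K+\rho_t)\mathbf 1_{\{\rho_t>0\}}\,\pi_t^E. \tag{5.3}$$

For $a\in[0,R_0]$, let $\tau_a$ be the first time at which $R=a$. By continuity, $\tau_a\le T$. Let $\nu$ be Lebesgue measure on $[0,R_0]$ plus a mass $K$ at zero. Since $\{t<\tau_a\}=\{a<\rho_t\}$, the stochastic Fubini theorem gives
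$$G_t(\pi)=\int G^E_{t\wedge\tau_a}\,\nu(da),\qquad\text{where}\quad G^E_{\tau_a}=H-a-A_{\tau_a}.$$
Thus $G_T(\pi)\in L^2$. By (F3) and Fubini's theorem, $G(\pi)$ is a martingale under each $Q\in\mathcal M$. So $\pi$ is a plan.

Fix $t$. The components with $a\ge\rho_t$ have already stopped. For $a<\rho_t$, Lemma 5.1 gives
$$E_tG^E_{\tau_a}-G_t^E=R_t-a\ge\rho_t-a,\qquad\operatorname{Var}_tG^E_{\tau_a}\le1-(1-y_t)^2 .$$
Integrate in $a$, using Minkowski's inequality for the variance. On $\{\rho_t>0\}$ we obtain
$$U_t(\pi)+K^2\ge K^2+2K\rho_t+\rho_t^2-(K+\rho_t)^2\big(1-(1-y_t)^2\big)=(K+\rho_t)^2(1-y_t)^2 .$$
On $\{\rho_t\le0\}$ we have $U_t(\pi)=0$. Hence $\pi$ is feasible.

Finally, $y_0=\eta$ and $(K+R_0)\eta\le x\eta=1-\eta$. Therefore
$$\sqrt{U_0(\pi)+K^2}\ge(K+R_0)(1-\eta)\ge x-\log(1+x).$$

*Upper bound.* Since $V$ is nondecreasing, it suffices to treat $K>0$. Fix $Q\in\mathcal M$, and put
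$$\ell_t=\max_{s\le t}\log Z_s,\qquad q(a)=Q(\ell_T\ge a)=e^aP(\ell_T\ge a),\quad a\ge0.$$
The last equality is optional stopping. Doob's inequality gives $q(a)\le\min(1,e^{-a}EZ_T^2)$, so
$$\Gamma(Q)\le2+\log EZ_T^2<\infty. \tag{5.4}$$

*Step 1: weighting the selves.* Let $\pi$ be feasible, and put $M_t=E_tG_T$. The process $ZG$ is a martingale. So, for every stopping time $\tau\le T$,
$$Z_\tau(M_\tau-G_\tau)=-E_\tau\big[\langle M,Z\rangle_T-\langle M,Z\rangle_\tau\big].$$
Apply this at the first time $T_a$ at which $Z=e^a$:
$$e^aE\big[(U_{T_a}+K^2)\mathbf 1_{\{\ell_T\ge a\}}\big]=E\int_0^T\mathbf 1_{\{\ell_t\ge a\}}\big(-2\,d\langle M,Z\rangle_t-e^ad\langle M\rangle_t\big)+K^2q(a).$$
The left side is nonnegative. At $a=0$ it equals $U_0+K^2$.

Let $L$ be bounded, nondecreasing and locally Lipschitz on $[0,\infty)$, with $L(0)\ge1$. Give the measure $dL$ an atom $L(0)$ at zero, and put
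$$\Lambda(a)=\int_{[0,a]}e^u\,dL(u),\qquad f=L^2/\Lambda.$$
Integrate the preceding identity against $dL(a)$. The covariation term is absolutely integrable by the Kunita–Watanabe inequality, and Tonelli's theorem applies to the term in $\langle M\rangle$. Since
$$-2L\,d\langle M,Z\rangle-\Lambda\,d\langle M\rangle\le f\,d\langle Z\rangle,$$
we get
$$U_0+K^2\le E\int_0^Tf(\ell_t)\,d\langle Z\rangle_t+K^2L(\infty). \tag{5.5}$$

*Step 2: removing the quadratic variation.* The process $\Psi=f(\ell)Z(e^\ell-Z)$ is nonnegative and starts at zero. Because $\ell$ increases only when $Z=e^\ell$,
$$d\Psi=f(\ell)(e^\ell-2Z)\,dZ-f(\ell)\,d\langle Z\rangle+f(\ell)e^{2\ell}\,d\ell .$$
Localization and monotone convergence give
$$E\int_0^Tf(\ell)\,d\langle Z\rangle\le E\int_0^{\ell_T}f(a)e^{2a}da=\int_0^\infty f(a)e^aq(a)\,da. \tag{5.6}$$

*Step 3: choosing the weights.* Define
$$g(a)=e^{-a}\Big(1+\int_0^ae^u\sqrt{q(u)}\,du\Big),\qquad I(a)=\int_a^\infty g(u)\,du,\qquad C=I(0)=1+\Gamma(Q).$$
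Since $q$ is nonincreasing and at most one, $\sqrt q\le g\le1$. Since $e^ag(a)$ is nondecreasing, $g\le I$. Take
$$w=\frac{(K+C)g}{(K+I)^2},\qquad L=\frac{K+C}{K+I}+w .$$
The function $e^aw(a)$ is nondecreasing, and $L'=w+w'=e^{-a}(e^aw)'$ almost everywhere. Hence $L$ meets the requirements of Step 1, with
$$L(\infty)=\frac{K+C}{K},\qquad\Lambda(a)=1+e^aw(a).$$
Consequently,
$$fe^aq\le\frac{L^2g^2}{w}=(K+C)\,g\Big(1+\frac g{K+I}\Big)^2\le(K+C)\,g\,\big(1+\min(1,1/I)\big)^2 .$$
Change variables from $a$ to $I$, and use
$$\int_0^C\big(1+\min(1,1/I)\big)^2dI\le C+4+2\log C .$$
Then (5.5) and (5.6) yield
$$U_0+K^2\le(K+C)(K+C+4+2\log C)\le(K+C+2+\log C)^2 .$$
This is the required bound. $\square$

### 5.5 Proof of Corollary 2.4

i) Theorem 2.3, (5.4) and (F2) give $\sqrt{V(K)+K^2}\le K+\beta$.

ii) Let $\delta=\|\log Z_T^E-H\|_{L^3(Q^E)}$. The process $\log Z^E$ is a $Q^E$-submartingale. Doob's inequality therefore gives $q(H+u)\le\min(1,(\delta/u)^3)$ for $Q=Q^E$.

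It follows that $\Gamma(Q^E)\le H+3\delta$. Theorem 2.3 then yields $\sqrt{V(K)+K^2}=K+H+o(H)$, and squaring proves the claim. $\square$

### 5.6 Proof of Theorem 3.1

Write $Z=Z_T$. Part i) is a special case of Corollary 2.4 ii).

ii) For $k>1$, put $\zeta=1+(Z-1)/k$. Then
$$\frac{D_k}{2k}=E_Q\log\zeta+(k-1)E\log\zeta .$$
The last term lies in $[-1,0]$, by $\zeta\ge1-1/k$ and Jensen's inequality. Also $Z/k\le\zeta\le1+Z/k$. Hence
$$\frac h2-\log k-1\le\frac{D_k}{2k}\le\log2+E_Q(\log Z-\log k)^+ .$$
If $\log k=\gamma h+o(h)$, both sides are $(\frac12-\gamma)h+o(h)$. Apply (2.1) with $k=K/h$.

For the remaining parts, define
$$\psi(x)=\frac{2\big((1+x)\log(1+x)-x\big)}{x^2},\qquad x\ge-1,$$
extended by continuity. Then $0\le\psi\le2$, $\psi(0)=1$ and $\psi(\infty)=0$. Moreover,
$$D_k=E\Big[(Z-1)^2\,\psi\Big(\frac{Z-1}{k}\Big)\Big]. \tag{5.7}$$

iii) By (2.2), it suffices to estimate $D_K$. For $1<p\le2$ we have $x^2\psi(x)\le C_p|x|^p$. Thus
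$$D_K\le C_pK^{2-p}\big(1+e^{p(p-1)h/2}\big).$$
Take $p=\gamma+\frac12$, or let $p\downarrow1$ if $\gamma=\frac12$. This gives the upper bound on the exponent.

For $x\ge1$, convexity of $x^2\psi(x)$ gives $x^2\psi(x)\ge\psi(1)x$. Hence
$$D_K\ge\tfrac12\psi(1)\,K\,Q(Z\ge2K).$$
By the Gaussian tail estimate, the right side has exponent
$$\gamma-\tfrac12(\gamma-\tfrac12)^2=1-\tfrac12(\tfrac32-\gamma)^2.$$

iv) Replacing $(Z-1)^2$ by $Z^2$ in (5.7) changes the expectation by at most $6$. Under the measure with density $e^{-h}Z^2$, the variable $\log Z$ is normal with mean $3h/2$ and variance $h$.

Suppose $\log k=\frac32h+(c+o(1))\sqrt h$. Under that measure, the event $|\log Z-\log k|\le h^{1/4}$ has vanishing probability. Below this window $\psi((Z-1)/k)$ tends uniformly to one, and above it to zero. Therefore $e^{-h}D_k\to\Phi(c)$.

This applies to both $k=K$ and $k=hK$. The claim follows from (2.1) with $k=hK$. $\square$

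## 6 Conclusion

In markets satisfying (A), the trade-off between the initial mean-variance value and the worst loss of a later self is described by entropy. Under (R$_h$) and for $K\ge4h+2$, the frontier is comparable to the mixture entropy $D_K$, with universal constants. For smaller punishments, and under the hypotheses of Corollary 2.4 ii), it is asymptotic to $H^2+2KH$. With deterministic coefficients and $h\to\infty$, keeping a fixed fraction of the precommitted value takes a punishment of size $(V^{pr})^{3+o(1)}$.

The best constants in (2.2) remain open. The proofs use continuity of martingales, and the fact that $U_t$ does not depend on current wealth. They therefore do not cover jumps, the discrete-time model of [18], or general linear-quadratic costs.
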